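\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assmp}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Fone}{\mathcal{F}_1}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{Shallow diffusion networks learn hidden subspace structure\\ at the minimax rate}
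\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a diffusion model is limited by that of its learned score. For data on an unknown $d$-dimensional subspace of $\R^D$, Boffi, Jacot, Tu and Ziemann showed that denoising score matching over a Barron ball has squared error $n^{-2/(d+5)}$, times a polynomial in $D$ and in the inverse noise level $1/\sigma$. They asked whether the exponent can be raised to $2/(d+4)$ and whether the polynomial in $D$ can be removed. Under their assumptions we prove the rate $\min\{n^{-2/(d+4)},\,n^{-1}\sigma^{-(d+2)}\}$, up to powers of $\log n$, for shallow ReLU networks that have a linear skip connection and are trained with many noise draws per sample. The bound holds at every noise level, does not involve $D$, and is matched by a minimax lower bound. The number of samples needed for KL error $\varepsilon^2$ falls from $\mathrm{poly}(D)\,\varepsilon^{-(d+5)}$ to the optimal $\varepsilon^{-(d+4)/2}$, uniformly in the early stopping time. Without the skip connection we obtain the same leading term, and for the original estimator with one noise draw we obtain the rate $n^{-1/2}$ at each fixed noise level.
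\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process, using a neural network that has been trained to denoise \citep{ho2020}. They succeed in dimensions where nonparametric density estimation is hopeless. The usual explanation is that real data have few degrees of freedom. For this explanation to be complete, a network that is not told where those degrees of freedom lie should learn as quickly as an estimator that is.

\citet{boffi2024} studied this question for networks with one hidden layer and bounded Barron norm. When the data lie on an unknown $d$-dimensional subspace of $\R^D$ and the latent score is Lipschitz, they proved the score estimation rate $n^{-2/(d+5)}$. Three gaps separate this from what is possible when the subspace is known. The optimal exponent is $2/(d+4)$. The bound grows polynomially with $D$. It also diverges as the noise level tends to zero. Boffi et al.\ pose the first two gaps as open problems.

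We close all three gaps under the same assumptions on the data. The estimator is still the minimizer of the empirical denoising loss over shallow ReLU networks, with no projection step, clipping or sparsity constraint. We make two changes to it: each training sample is noised many times, and the network has an unpenalized linear skip connection. We also prove improved bounds without the second change, and without either. All of these upper bounds come from one oracle inequality, which separates the error due to the data from the error due to the simulated noise. With the skip connection, $D$ enters only the second error, and that error can be made small without collecting more data.

\section{Related Work}

\paragraph{Sampling bounds for diffusion models.}
An $L_2$-accurate score gives an accurate sampler in a number of steps nearly linear in $D$ \citep{benton2024}. For the DDPM sampler, the intrinsic dimension can replace $D$ \citep{huang2024}. We pass from scores to samples by the information-theoretic argument of \citet{reeves2025}; see also \citet{aghapour2026}. We claim no novelty for that step.

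\paragraph{Optimal rates for score estimation.}
\citet{wibisono2024} identified $n^{-2/(d+4)}$ as the minimax rate for Lipschitz scores on $\R^d$. \citet{zhang2024} obtained $n^{-1}\sigma^{-(d+2)}$ at noise level $\sigma$, and \citet{dou2024} found sharp rates at all noise levels for H\"older densities bounded below. These works use estimators built from kernels, which extend to a subspace once the data are projected onto it. \citet{wu2026} treat unions of subspaces in this way and obtain $Dn^{-1}\sigma^{-(d\vee 2)-2}$. The rates in our theorem are thus the familiar ones. Our contribution is that a generic shallow network attains them. Empirical risk minimization has been analyzed for deep networks with specially chosen size or sparsity \citep{chen2023,oko2023,azangulov2024,yakovlev2025,fu2025} and under derivative constraints \citep{bonis2026}. \citet{birrell2025} gives concentration bounds for denoising score matching with several noise draws per sample.

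\paragraph{Learning in Barron spaces.}
The adaptation of Barron balls to linear structure is due to \citet{bach2017}. Leaving a linear term unpenalized is standard in the function space view of shallow networks \citep{ongie2020,parhi2021}. The closest work to ours, after \citet{boffi2024}, is that of \citet{liu2026}. For regular full-dimensional densities and one noise draw per sample, they prove the rate $n^{-(D+3)/(2D+3)}$ for shallow networks at a fixed noise level, with constants depending on $D$. At a fixed noise level our main bound is $\tO(1/n)$, with constants free of $D$.

\section{Problem Formulation and Main Results}

We observe independent samples $x_0^1,\dots,x_0^n$ from a law $p_0$ on $\R^D$.

\paragraph{Diffusion models.}
The Ornstein--Uhlenbeck process started at $x_0\sim p_0$ has marginals
\[
x_t=m_tx_0+\sigma_tw,\qquad m_t:=e^{-t},\quad \sigma_t:=\sqrt{1-e^{-2t}},\quad w\sim\mathsf N(0,I_D).
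\]
Write $p_t$ for the density of $x_t$. The risk of a score estimate $s$ is
\[
\calR_t(s):=\E\norm{s(x_t)-\nabla\log p_t(x_t)}^2 .
\]

\paragraph{Score function estimation.}
For each sample we draw $M$ independent standard Gaussian vectors $w^{ij}$, and we put $N:=nM$. The empirical denoising score matching (DSM) loss \citep{vincent2011} is
\begin{equation}\label{eq:loss}
\hat\calL_t(s):=\frac1N\sum_{i=1}^n\sum_{j=1}^M\norm{s(x_t^{ij})+w^{ij}/\sigma_t}^2,\qquad x_t^{ij}:=m_tx_0^i+\sigma_tw^{ij}.
\end{equation}
\citet{boffi2024} take $M=1$. A larger $M$ corresponds to redrawing the noise in each training epoch. It costs computation but no data. As in their work, a separate network is fitted at each time.

\paragraph{The Barron space $\Fone$.}
Let $\rho(a):=\max\{a,0\}$. The space $\Fone$ consists of the scalar or vector-valued maps
\begin{equation}\label{eq:barron}
f(x)=\int u\,\rho(\ip vx+b)\,\mathrm d\mu(u,v,b),
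\end{equation}
where $\mu$ is a finite positive measure on $\{\norm u\le1,\ \norm v^2+b^2\le1\}$. The norm $\norm f_{\Fone}$ is the least total mass of such a $\mu$.\footnote{The bias $b$ is not displayed by \citet{boffi2024}, but it is present in the approximation result of \citet{bach2017} that they use. It cannot be dropped, since bias-free networks are positively homogeneous.} We use two classes of maps $\R^D\to\R^D$, the ball and the ball with a skip connection:
\[
\calB(R):=\{f:\norm f_{\Fone}\le R\},\qquad
\calS(R):=\{x\mapsto Ax+f(x): A\in\R^{D\times D},\ f\in\calB(R)\}.
\]
The values of either class at the training points form a closed set, so minimizers of \eqref{eq:loss} exist. Our results hold for any measurable choice of minimizer.

\paragraph{Notation.}
The letters $C,c$ denote positive constants that may change from line to line. They depend only on the latent parameters $(d,L,\beta,\mu_0)$ introduced below, and never on $D$, $t$, $n$ or $M$. For $k\in\{n,N\}$, we write $\tO_k(a)$ for a quantity that is at most $Ca\log^C k$.

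\subsection{Optimal rates for latent subspace structure}

We adopt the model and both assumptions of \citet{boffi2024}. For an unknown $U\in\R^{D\times d}$ with $U^\T U=I_d$,
\begin{equation}\label{eq:model}
x_0=Uz_0,\qquad z_0\sim\pi_0 .
\end{equation}
Let $\pi_t$ be the density of $z_t:=U^\T x_t$, and let $\mu_0:=(\E\norm{z_0}^2)^{1/2}$.

\begin{assmp}\label{as:tail}
For all $\lambda\in\R$, $\E\exp(\lambda(\norm{z_0}-\E\norm{z_0}))\le\exp(\lambda^2\beta^2/2)$.
\end{assmp}

\begin{assmp}\label{as:lip}
For all $t\ge0$, the map $\nabla\log\pi_t$ is $L$-Lipschitz on $\R^d$.
\end{assmp}

The resolution of the estimator at time $t$, and the norm needed to reach a resolution $h$, are
\[
h_t:=\sigma_t\vee n^{-1/(d+4)},\qquad R(h):=h^{-(d+1)/2}\log^{d+2}n .
\]

\begin{thm}\label{thm:main}
Assume \eqref{eq:model} and Assumptions \ref{as:tail} and \ref{as:lip}. Let $t>0$, $n\ge C$ and $M\ge(nD/\sigma_t^2)^2$, and let $\hat s_t$ minimize $\hat\calL_t$ over $\calS(R(h_t))$. There is an event $\calG_t$ with $\Pr(\calG_t)\ge1-3n^{-3}$ such that
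\[
\E[\calR_t(\hat s_t)\ind_{\calG_t}]\le\tO_n\Big(\frac1{nh_t^{d+2}}\Big)
=\tO_n\Big(\min\Big\{n^{-\frac2{d+4}},\ \frac1{n\sigma_t^{d+2}}\Big\}\Big).
\]
\end{thm}

For comparison, the main theorem of \citet{boffi2024} requires $n\ge\mathrm{poly}(D,1/\sigma_t)$. With the latent parameters fixed and logarithms omitted, its bound is
\begin{equation}\label{eq:old}
\Big[\frac{D^2(1+\sigma_t^2D)}{\sigma_t^2n}\Big]^{\frac2{d+5}}+\sqrt{\frac{D^3(1+\sigma_t^2D)}{\sigma_t^6n}} .
\end{equation}
In Theorem \ref{thm:main}, neither the bound nor the condition on $n$ involves $D$, even through a logarithm. The bound is at most $\tO_n(n^{-2/(d+4)})$ however small $t$ is, and it is $\tO_n(1/n)$ for fixed $t$. The radius depends on the target only through $d$, which is almost surely the rank of the sample. The theorem also holds when the minimization is restricted to networks of any given width at least $n$; see Appendix \ref{app:subspace}. Unlike Boffi et al., we do not track the dependence on $L$, $\beta$ and $\mu_0$.

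The next result shows that only the logarithms can be improved.

\begin{thm}\label{thm:lower}
Fix $U$, $t\in(0,1]$ and $n\ge1$. Consider the laws \eqref{eq:model} that satisfy Assumptions \ref{as:tail} and \ref{as:lip} with $\beta=1$, $L=2$ and $\mu_0=\sqrt d$. For every estimator $\hat s$ of the score, one of these laws has
\[
\Pr\{\calR_t(\hat s)\ge c/(nh_t^{d+2})\}\ge1/2 .
\]
For every estimator $\hat p$ of the distribution $p_t$, one of them has $\Pr\{\KL(p_t\,\|\,\hat p)\ge c/(nh_t^d)\}\ge1/2$.
\end{thm}

We turn to sampling, using the DDPM sampler in rescaled coordinates. Fix an early stopping time $\zeta\in(0,1]$ and let $J:=\lceil n\log^2(n/\zeta)\rceil$. Let $\lambda_0<\dots<\lambda_J$ be the geometric sequence from $1/n$ to $m_\zeta^2/\sigma_\zeta^2$. Put $\Delta_k:=\lambda_{k+1}-\lambda_k$, and define $t_k$ by $m_{t_k}^2/\sigma_{t_k}^2=\lambda_k$. Start from $Y_0\sim\mathsf N(0,\lambda_0I_D)$ and, with fresh standard Gaussian vectors $\omega_k$, set
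\begin{equation}\label{eq:sampler}
y_k:=\frac{\sigma_{t_k}^2}{m_{t_k}}Y_k,\qquad
Y_{k+1}:=Y_k+\Delta_k\,\frac{y_k+\sigma_{t_k}^2\hat s_{t_k}(y_k)}{m_{t_k}}+\sqrt{\Delta_k}\,\omega_k .
\end{equation}

\begin{cor}\label{cor:sampling}
Assume \eqref{eq:model} and Assumptions \ref{as:tail} and \ref{as:lip}. Let $n\ge C$ and $M\ge(nD/\sigma_\zeta^2)^2$. Run \eqref{eq:sampler} with the estimators of Theorem \ref{thm:main}, all trained on the same $n$ samples. With probability at least $9/10$ over the training data,
\[
\KL(p_\zeta\,\|\,\mathrm{Law}(y_J))\le\tO_n\Big(\frac1{nh_\zeta^d}\Big)
=\tO_n\Big(\min\Big\{n^{-\frac4{d+4}},\ \frac1{n\sigma_\zeta^d}\Big\}\Big).
\]
\end{cor}

Up to powers of $\log(1/\varepsilon)$, KL error $\varepsilon^2$ is therefore reached with
\[
n\asymp\min\{\varepsilon^{-(d+4)/2},\ \zeta^{-d/2}\varepsilon^{-2}\}
\]
samples, and by Theorem \ref{thm:lower} no method needs fewer. The corresponding requirement of \citet{boffi2024} is at least $\mathrm{poly}(D)\,\zeta^{-1}\varepsilon^{-(d+5)}$. The exponent of $1/\varepsilon$ is more than halved because the score error is near its maximum only on a short interval of times.

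\subsection{Networks without a skip connection}

We next return to the hypothesis class of \citet{boffi2024}. The ball must now also contain the linear part of the score, which costs up to $2D/\sigma_t^2$ in norm.

\begin{thm}\label{thm:ball}
Assume \eqref{eq:model} and Assumptions \ref{as:tail} and \ref{as:lip}. Let $t>0$ and $n\ge C\vee D^3/\sigma_t^6$, and put $\Gamma:=\sqrt{D^3/(\sigma_t^6n)}$. Let $\hat s_t$ minimize $\hat\calL_t$ over $\calB(R(h)+2D/\sigma_t^2)$.
\begin{enumerate}
\item[(a)] If $M=1$ and $h=\max\{\sigma_t,(n\sigma_t^2)^{-1/(d+2)},(D/n)^{1/(d+5)}\}$, then
\[
\E\calR_t(\hat s_t)\le\tO_n\big((n\sigma_t^2)^{-2/(d+2)}+(D/n)^{2/(d+5)}+\Gamma\big).
\]
\item[(b)] If $M=1$, $h=\sigma_t$ and $n\ge D\sigma_t^{-(d+4)}$, then $\E\calR_t(\hat s_t)\le\tO_n\big(\sqrt{D/(n\sigma_t^{d+1})}+\Gamma\big)$.
\item[(c)] If $M\ge Dn^{1/(d+4)}\vee\sigma_t^{-2}$ and $h=h_t$, then $\E\calR_t(\hat s_t)\le\tO_N\big(n^{-2/(d+4)}+\Gamma\big)$.
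\item[(d)] If $M\ge(nD/\sigma_t^2)^2$ and $h=h_t=\sigma_t$, then $\E\calR_t(\hat s_t)\le\tO_N\big((\sigma_t^{-(d+2)}+D^2\sigma_t^{-4})/n\big)$.
\end{enumerate}
\end{thm}

Parts (a) and (b) concern the original estimator, with only its radius retuned. Part (a) improves on \eqref{eq:old} throughout. Part (b) gives $n^{-1/2}$ at each fixed time, which is faster than $n^{-2/(d+4)}$ for every $d$. Part (c) replaces the first term of \eqref{eq:old} by $n^{-2/(d+4)}$, with no polynomial factor in $D$ or $1/\sigma_t$. The remaining term $\Gamma$ is at most the second term of \eqref{eq:old}.

\subsection{Extensions to smoother scores}

The same networks exploit additional smoothness, up to the order $(d+3)/2$ at which Sobolev functions belong to $\Fone$.

\begin{thm}\label{thm:smooth}
Let $\alpha$ be an integer with $1\le\alpha\le(d+3)/2$. Add the assumption that, for all $t\ge0$, the partial derivatives of $\nabla\log\pi_t$ of orders $1,\dots,\alpha$ are bounded by $L$. Redefine $h_t:=\sigma_t\vee n^{-1/(2\alpha+d+2)}$, and use the radius $h_t^{\alpha-1}R(h_t)$ whenever $h_t>\sigma_t$. Then the upper and lower bounds of order $1/(nh_t^{d+2})$ and $1/(nh_t^d)$ in Theorem \ref{thm:main}, Theorem \ref{thm:lower} and Corollary \ref{cor:sampling} remain valid. In particular, up to logarithms and uniformly in $D$, $t$ and $\zeta$, the score error is at most $n^{-2\alpha/(2\alpha+d+2)}$ and the KL error is at most $n^{-(2\alpha+2)/(2\alpha+d+2)}$.
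\end{thm}

\section{Proof Ideas}

Fix $t>0$ and abbreviate $m=m_t$, $\sigma=\sigma_t$, $p=p_t$, $\pi=\pi_t$ and $g=\nabla\log\pi_t$.

\subsection{Oracle inequality}

Our upper bounds rest on the following result, which is proved in Appendix \ref{app:uniform}.

\begin{prop}\label{prop:oracle}
Assume \eqref{eq:model} and Assumptions \ref{as:tail} and \ref{as:lip}. Let $n\ge C$, $N\ge CD\log^5N$, $R\ge1$ and $\kappa\in[1/n,1]$. Let $\bar s\in\calS(R)$ be deterministic, and let $\hat s\in\calS(R)$ satisfy $\hat\calL_t(\hat s)\le\hat\calL_t(\bar s)$. Then, for the event $\calG_t$ of Proposition \ref{prop:iso},
\begin{align}
\E[\calR_t(\hat s)\ind_{\calG_t}]\le C\calR_t(\bar s)
&+\tO_n\Big(\frac{R^2}n+\min\Big\{\frac1{n\sigma^{d+2}},\ \frac1{n\kappa^{d+2}}+R\sqrt{\frac\kappa n}\Big\}\Big)\label{eq:dataerr}\\
&+\tO_N\Big(\frac{\kappa^{-d}+D}{N\sigma^2}+\frac R\sigma\sqrt{\frac{\kappa^3}N}+R\sqrt{\frac DN}+\frac{R^2D}N\Big).\label{eq:noiseerr}
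\end{align}
\end{prop}

Line \eqref{eq:dataerr} contains the error due to the data. It is free of $D$ and stays bounded as $\sigma\to0$. Line \eqref{eq:noiseerr} is the error due to the simulated noise, and it vanishes as $M\to\infty$.

\subsection{Approximation of the score with $\Fone$}

The score is the sum of the embedded latent score and a linear map acting on the normal space. The skip connection represents the linear map at no cost. Mollifying $g$ at scale $h$ gives an approximant with squared error $h^2$ and norm $R(h)$. We show that $g$ is already smooth at scale $\sigma$, so the approximation error essentially disappears at $h=\sigma$.

\subsection{Localized convergence of the DSM loss}

After averaging over the noise, the term of the loss that is linear in a latent field $F$ can be integrated by parts, as in \citet{hyvarinen2005}. This replaces the label $w/\sigma$ by the divergence of $F$ and removes the factor $1/\sigma$. The divergence of a ReLU network is a mixture of indicators of half-spaces. A global bound on its fluctuation is $R/\sqrt n$, and balancing $h^2$ against $R(h)/\sqrt n$ returns the exponent $2/(d+5)$.

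To do better we split $F$ into its mollification at scale $\kappa$ and a remainder. The first part is controlled by the $L_2$ norm of $F$ and costs $1/(n\kappa^{d+2})$. Mollification changes a neuron only in a slab of width $O(\kappa)$ around its kink, and such slabs have probability $O(\kappa)$. The remainder therefore costs only $R\sqrt{\kappa/n}$. At $\kappa=h=n^{-1/(d+4)}$ both costs are of order $h^2$.

Neurons that point away from the subspace see additional randomness only through the simulated noise. They produce the term $R\sqrt{D/N}$, which is the source of the exponent $2/(d+5)$ in Theorem \ref{thm:ball}(a).

\section{Conclusion}

Shallow networks with a linear skip connection, trained by denoising score matching with enough noise draws, learn a distribution on a hidden subspace as efficiently as any method that knows the subspace, up to logarithmic factors. This holds for the score at every time $t\le1$ and for the generated distribution.

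Some questions remain. Our results concern empirical risk minimizers and give no guarantee for gradient descent. We have not shown that our two changes to the estimator are necessary. Without the skip connection, $D$ survives in the additive terms of Theorem \ref{thm:ball}. With one noise draw, we do not know whether the term $(D/n)^{2/(d+5)}$ is really present at small noise levels. Optimal rates for the independent component model of \citet{boffi2024} are also not addressed here.

\appendix

\section{Preliminary results}

The classes $\calB(R)$ and $\calS(R)$ and the Gaussian noise are invariant under rotations, so we may take $U^\T=(I_d\ \ 0)$. Write $x=(z,y)$ and $w=(w_1,w_2)$ in $\R^d\times\R^{D-d}$. Then $x_t=(z_t,\sigma w_2)$ has independent blocks, and its score $s^\star$ satisfies
\begin{equation}\label{eq:split}
s^\star(z,y)=(g(z),-y/\sigma^2),\qquad s^\star(x_t)+w/\sigma=(\xi,0),\qquad \xi:=g(z_t)+w_1/\sigma .
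\end{equation}
Tweedie's formula $g(z_t)=-\E[w_1\mid z_t]/\sigma$ and Jensen's inequality give
\begin{equation}\label{eq:xi}
\E[\xi\mid z_t]=0,\qquad \E\exp(\sigma^2\norm\xi^2/C)\le2 .
\end{equation}
We index the $N$ noisy training points by $k$, writing $x^k,z^k,w_2^k,\xi^k$. The empirical inner product and norm over these points are $\ip\cdot\cdot_N$ and $\norm\cdot_N$. The norms of $L_2(p)$ and $L_2(\pi)$ are $\norm\cdot_p$ and $\norm\cdot_\pi$. The density of $\mathsf N(0,\sigma^2I_d)$ is $\phi_\sigma$. We fix a smooth even probability density $\psi$ supported in the unit ball of $\R^d$, and put $\psi_h:=h^{-d}\psi(\cdot/h)$. A \emph{slab} of width $\kappa$ is a set $\{z:\ip\theta z\in I\}$, where $\norm\theta=1$ and $I$ is an interval of length $\kappa$.

\begin{prop}\label{prop:reg}
The following hold uniformly in $t>0$.
\begin{enumerate}
\item[(a)] $\E e^{\norm{z_0}^2/C}\le2$, $\E e^{\norm{z_t}^2/C}\le2$, and $\norm{g(z)}\le C(1+\norm z)$.
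\item[(b)] A slab of width $\kappa$ has $\pi$-measure at most $\sqrt L\,\kappa$. Hence $\E z_tz_t^\T\succeq cI_d$.
\item[(c)] $\sup_z\norm{\partial^\nu g(z)}\le C\sigma^{1-|\nu|}$ for $1\le|\nu|\le d+3$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The tail bounds follow from Assumption \ref{as:tail} and $\norm{z_t}\le\norm{z_0}+\norm{w_1}$. Since $\E g(z_t)=0$, we have $\norm{g(z)}\le L\,\E\norm{z-z_t}$.

(b) Let $q$ be the conditional density of $\ip\theta{z_t}$ given the component of $z_t$ orthogonal to $\theta$. Then $(\log q)'$ is $L$-Lipschitz, so $q(a+u)\ge q(a)\exp(u(\log q)'(a)-Lu^2/2)$. Integrating over $u$ gives $1\ge q(a)\sqrt{2\pi/L}$.

(c) Let $Y:=mz_0/\sigma$ and
\[
\Lambda(\theta):=\log\E e^{\ip\theta Y-\norm Y^2/2}=\log\pi(\sigma\theta)+\norm\theta^2/2+\text{const}.
\]
The conditional laws of $Y$ given $z_t=\sigma\theta$ form an exponential family with log-partition function $\Lambda$. Denote their expectations by $\E_\theta$. Since $\nabla^2\Lambda\preceq(1+L)I_d$ everywhere, $\E_\theta e^{\ip a{Y-\E_\theta Y}}\le e^{(1+L)\norm a^2/2}$ for all $a$. So the central moments of $Y$ of any fixed order are bounded uniformly in $\theta$.

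Let $\varphi$ be Lipschitz. A derivative of order $j\ge1$ of $\theta\mapsto\E_\theta\varphi(Y)$ is a joint cumulant of $\varphi(Y)$ and $j$ coordinates of $Y$ \citep[cf.][]{dytso2023}. This is a polynomial in central moments, and each of its monomials contains $\varphi(Y)-\E_\theta\varphi(Y)$ exactly once. For $j\le d+3$ it is therefore at most $C\,\mathrm{Lip}(\varphi)$.

Suppose $m\ge1/2$. Integration by parts in $\nabla\pi(z)=\int\nabla\phi_\sigma(z-mz_0)\pi_0(z_0)\,\mathrm dz_0$ gives $g(\sigma\theta)=\E_\theta\varphi(Y)$ with $\varphi(Y)=m^{-1}\nabla\log\pi_0(\sigma Y/m)$. Here $\mathrm{Lip}(\varphi)\le4L\sigma$, which proves the claim. If $m<1/2$, then $\sigma>1/2$, and we use $g(\sigma\theta)=(\E_\theta Y-\theta)/\sigma$ instead.
\end{proof}

By (a), every neuron in \eqref{eq:barron} has $L_2(p)$ norm at most $C$. Hence
\begin{equation}\label{eq:L2}
\norm f_p\le C\norm f_{\Fone},
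\end{equation}
and the same holds on $\R^d$ with $\norm\cdot_\pi$.

\section{$\Fone$ approximation of the latent score}

We use the Sobolev embedding of \citet{mao2024}. We include a proof in order to record the dependence on the radius.

\begin{lemma}\label{lem:sob}
Let $f\in C_c^\infty(\R^d;\R^d)$ and $r\ge1$. There is $\bar f\in\Fone$ that equals $f$ on $\{\norm z\le r\}$ and satisfies $\norm{\bar f}_{\Fone}\le Cr^{3/2}\norm f_{H^{(d+3)/2}}$.
\end{lemma}

\begin{proof}
It suffices to treat scalar $f$. Fourier inversion in polar coordinates gives
\[
f(z)=\int_{\mathbb S^{d-1}}f_\theta(\ip\theta z)\,\mathrm d\theta,\qquad
f_\theta(a):=\frac1{2(2\pi)^d}\int_\R\hat f(\lambda\theta)|\lambda|^{d-1}e^{i\lambda a}\,\mathrm d\lambda ,
\]
where each $f_\theta$ is real. By Plancherel's theorem,
\[
\int\norm{f_\theta}_{H^2(\R)}^2\,\mathrm d\theta\le C\int|\hat f(\omega)|^2\norm\omega^{d-1}(1+\norm\omega^2)^2\,\mathrm d\omega\le C\norm f_{H^{(d+3)/2}}^2 .
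\]
For $|a|\le r$, Taylor's formula reads
\[
f_\theta(a)=f_\theta(0)+f_\theta'(0)\big(\rho(a)-\rho(-a)\big)+\int_0^r\big[f_\theta''(b)\rho(a-b)+f_\theta''(-b)\rho(-a-b)\big]\mathrm db .
\]
With $a=\ip\theta z$, the right side has $\Fone$ norm at most
$|f_\theta(0)|+2|f_\theta'(0)|+2r\int_{-r}^r|f_\theta''|\le Cr^{3/2}\norm{f_\theta}_{H^2(\R)}$.
Integrate over $\theta$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{prop}\label{prop:approx}
Let $n\ge C$ and $h\in[\sigma,1]$. There is $\bar g$ with $\norm{\bar g}_{\Fone}\le R(h)$ such that $\bar s(z,y):=(\bar g(z),-y/\sigma^2)$ satisfies
\[
\calR_t(\bar s)\le Ch^2\ind\{h>\sigma\}+R(h)^2/n .
\]
Moreover, $\bar s$ belongs to both $\calS(R(h))$ and $\calB(R(h)+2D/\sigma^2)$.
\end{prop}

\begin{proof}
Let $g_h:=g$ if $h=\sigma$, and $g_h:=\psi_h*g$ otherwise. By Assumption \ref{as:lip} and Proposition \ref{prop:reg},
\[
\norm{g_h(z)-g(z)}\le Lh\ind\{h>\sigma\},\qquad \norm{g_h(z)}\le C(1+\norm z),\qquad \norm{\partial^\nu g_h(z)}\le Ch^{1-|\nu|}
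\]
for $1\le|\nu|\le d+3$. Let $r:=C\sqrt{\log n}$, and let $\chi$ be a fixed smooth compactly supported function equal to $1$ on the unit ball. Leibniz's rule gives $\norm{\chi(\cdot/r)g_h}_{H^j}\le Cr^{1+d/2}h^{1-j}$ for integers $1\le j\le d+3$. By interpolation, the same holds for $j=(d+3)/2$. Lemma \ref{lem:sob} now gives $\bar g$, equal to $g_h$ on the ball of radius $r$, with
\[
\norm{\bar g}_{\Fone}\le Cr^{(d+5)/2}h^{-(d+1)/2}\le R(h).
\]
Outside that ball, $\norm{\bar g(z)-g(z)}\le CR(h)(1+\norm z)$. By Proposition \ref{prop:reg}(a), this region contributes at most $R(h)^2/n$ to the risk if the constant in $r$ is large enough. The last claim follows from $y_l=\rho(y_l)-\rho(-y_l)$.
\end{proof}

\section{Localized convergence of the DSM loss}\label{app:uniform}

\subsection{Comparing population and empirical norms}

The first lemma is an optimistic rate in the sense of \citet{srebro2010}. We need it for unbounded observations that are not identically distributed. We prove it by the sampling argument of \citet{schapire1998}.

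\begin{lemma}\label{lem:iso}
Let $X_1,\dots,X_N$ be independent in $\R^q$, with $N\ge3$. Let $P$ be the average of their laws and $P_N$ their empirical measure. Suppose that $P\exp((\ip vx+b)^2/K^2)\le2$ whenever $\norm v^2+b^2\le1$. With probability at least $1-N^{-3}$, every scalar $f\in\Fone$ satisfies
\[
Pf^2\le400P_Nf^2+CK^2\,\frac{q\log^4N}N\,\norm f_{\Fone}^2 .
\]
Here and in the proof, $C$ is universal.
\end{lemma}

\begin{proof}
Replace $x$ by $(x,1)/K$. By homogeneity we may assume that $Pe^{\ip\theta x^2}\le2$ for $\norm\theta\le1$, and that $f$ is a probability mixture of the functions $\pm\rho(\ip\theta x)$ with $\norm\theta\le1$. Each of the three events used below fails with probability at most $N^{-3}/3$.

\emph{Reduction to a finite bounded dictionary.}
Let $\Theta$ be an $N^{-3}$-net of the unit ball with $\log|\Theta|\le Cq\log N$, and let $B:=\sqrt{\log N}$. Obtain $\tilde f$ from $f$ by replacing each $\rho(\ip\theta x)$ with $\min\{\rho(\ip{\theta'}x),B\}$, where $\theta'\in\Theta$ is nearest to $\theta$. This changes the neuron by at most $N^{-3}\norm x+\sqrt{T_{\theta'}(x)}$, where $T_{\theta'}(x):=(|\ip{\theta'}x|-B)_+^2$.

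We have $P\norm x^2\le2q$, so $P_N\norm x^2\le6qN^3$ on a first event. Next, $e^{T_{\theta'}}\le1+e^{\ip{\theta'}x^2}/N$. This gives $PT_{\theta'}\le2/N$ and, by the AM--GM inequality, $\E\exp(NP_NT_{\theta'})\le(1+2/N)^N\le e^2$. By a union bound, $\max_{\theta'}P_NT_{\theta'}\le Cq\log N/N$ on a second event. Minkowski's inequality then yields
\begin{equation}\label{eq:ftilde}
P(f-\tilde f)^2+P_N(f-\tilde f)^2\le Cq\log N/N .
\end{equation}

\emph{Level sets.}
Let $\gamma$ range over the numbers $2^j/N\le B$ with $j\ge0$, and let $k_\gamma:=\lceil4B^2\gamma^{-2}\log N\rceil$. Let $f_\gamma$ be the average of $k_\gamma$ independent draws from the mixture that defines $\tilde f$. For each $x$, Hoeffding's inequality shows that $|f_\gamma(x)-\tilde f(x)|>\gamma$ with probability at most $2N^{-2}$.

For a fixed set $S$ we have $\E e^{-NP_N(S)}\le e^{-NP(S)/2}$. Hence $P(S)\le2P_N(S)+2u/N$ with probability at least $1-e^{-u}$. Over all $f$ and all draws, there are at most $(2|\Theta|)^{k_\gamma}$ sets of the form $\{|f_\gamma|>2\gamma\}$. On a third event, all of them satisfy $P(S)\le2P_N(S)+Ck_\gamma q\log N/N$, for every $\gamma$. Averaging over the draws gives
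\[
P\{|\tilde f|>3\gamma\}\le2P_N\{|\tilde f|>\gamma\}+Ck_\gamma q\log N/N .
\]
For $|a|\le B$ we have
\[
a^2\le9N^{-2}+36\sum_\gamma\gamma^2\ind\{|a|>3\gamma\},\qquad \sum_\gamma\gamma^2\ind\{|a|>\gamma\}\le\tfrac43a^2 .
\]
There are at most $C\log N$ levels, and $\gamma^2k_\gamma\le C\log^2N$. Therefore $P\tilde f^2\le96P_N\tilde f^2+Cq\log^4N/N$. Combine this with \eqref{eq:ftilde}.
\end{proof}

We apply the lemma twice, first to the clean data in dimension $d$ and then to the noise in dimension $D$.

\begin{prop}\label{prop:iso}
Let $n\ge C$ and $N\ge CD\log^5N$, and put $\eta:=\log^4n/n+D\log^5N/N$. There are events $\calG_t\subseteq\calG_0$ with $\Pr(\calG_0^c)\le2n^{-3}$ and $\Pr(\calG_0\setminus\calG_t)\le N^{-3}$, where $\calG_0$ does not depend on $t$, such that on $\calG_t$,
\[
\norm f_p^2\le C\norm f_N^2+C\eta R^2\qquad\text{for all }R>0\text{ and }f\in\calS(R).
\]
\end{prop}

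\begin{proof}
Let $\calG_0$ be the event that $\max_i\norm{z_0^i}\le C\sqrt{\log n}$ and that the conclusion of Lemma \ref{lem:iso} holds for $z_0^1,\dots,z_0^n$ with $K=C$.

Regard a scalar function of $x=(z,\sigma w_2)$ as a function of $(z,w_2)$, and let $\norm\cdot_*$ be its $\Fone$ norm in these variables. Since $\sigma\le1$, we have $\norm f_*\le\norm f_{\Fone}$. Let $\mu$ be an optimal representing measure for $\norm f_*$. For fixed $w$, the map $z_0\mapsto f(mz_0+\sigma w_1,w_2)$ has $\Fone$ norm at most $\int(1+|\ip v{(\sigma w_1,w_2)}|)\,\mathrm d\mu$. By Minkowski's inequality, the second moment of this quantity in $w$ is at most $4\norm f_*^2$. Apply the inequality defining $\calG_0$ for each $w$ and average. This gives
\[
\norm f_p^2\le400\norm f_{L_2(\tilde p)}^2+C\eta\norm f_*^2 ,
\]
where $\tilde p$ is the average conditional law of the noisy points given the clean data.

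Given clean data in $\calG_0$, the points $(z^k,w_2^k)$ are independent Gaussian vectors with means of norm at most $C\sqrt{\log n}$ and covariances at most $I_D$. So Lemma \ref{lem:iso} applies to them with $K=C\sqrt{\log n}$. Let $\calG_t\subseteq\calG_0$ be the event on which its conclusion holds. On $\calG_t$, every scalar $f\in\Fone$ satisfies
\begin{equation}\label{eq:scalariso}
\norm f_p^2\le C\norm f_N^2+C\eta\norm f_*^2 .
\end{equation}

Now let $f=\ell+f_0$ be scalar, with $\ell$ linear. By Proposition \ref{prop:reg}(b), the second moment matrix of $(z_t,w_2)$ is at least $cI_D$. With \eqref{eq:L2}, this gives $\norm\ell_*\le C\norm\ell_p\le C\norm f_p+C\norm{f_0}_{\Fone}$. Insert this in \eqref{eq:scalariso}. Our conditions on $n$ and $N$ make $\eta$ small enough to absorb $C\eta\norm f_p^2$ into the left side, so
\[
\norm f_p^2\le C\norm f_N^2+C\eta\norm{f_0}_{\Fone}^2 .
\]
Finally, sum over the output coordinates $l$ of a function in $\calS(R)$. No factor $D$ is lost, since $\sum_l(\int|u_l|\,\mathrm d\mu)^2\le R^2$ by the Cauchy--Schwarz inequality.
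\end{proof}

\subsection{The linear term}

Let $\calS_d(R)$ be the analogue of $\calS(R)$ on $\R^d$. We regard each $F(z)=Az+F_0(z)$ in it as given together with a representation $(A,\mu)$. This fixes a version of its weak divergence:
\[
\dv F(z):=\operatorname{tr}A+\int\ip uv\ind\{\ip vz+b>0\}\,\mathrm d\mu .
\]
By Proposition \ref{prop:reg}(b) and \eqref{eq:L2}, $\norm A_{\mathrm F}\le C(\norm F_\pi+R)$. Hence
\begin{equation}\label{eq:env}
\norm{F(z)}+|\dv F(z)|\le C(\norm F_\pi+R)(1+\norm z).
\end{equation}

We localize with an offset, following \citet{liang2015}. For a linear functional $Z$, let
\[
\Phi(Z):=\sup_{F\in\calS_d(R)}\{Z(F)-\norm F_\pi^2\}.
\]
The map $\Phi$ is convex. Testing with $F/2$ shows that $\Phi(2Z)\le4\Phi(Z)$, so $\Phi(Z+Z')\le2\Phi(Z)+2\Phi(Z')$. For independent random functionals $Z_k$ and independent uniform signs $\epsilon_k$, the usual symmetrization argument gives
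\begin{equation}\label{eq:sym}
\E\Phi\Big(\sum_k(Z_k-\E Z_k)\Big)\le4\,\E\Phi\Big(\sum_k\epsilon_kZ_k\Big).
\end{equation}
We will bound $\Phi$ through the implication
\begin{equation}\label{eq:W}
|Z(F)|\le W_1\norm F_\pi+W_2R\ \text{ on }\calS_d(R)\quad\Longrightarrow\quad\Phi(Z)\le W_1^2+W_2R .
\end{equation}

\begin{lemma}\label{lem:rad}
Let $M\ge1$ and $\kappa\in[1/n,1]$. Let $a^k\in\R^d$ be random vectors with $\E\exp(\norm{a^k}^2/\Xi^2)\le2$, and let the signs $\epsilon_k$ be independent of all the $(z^k,a^k)$. Define
\[
Z_1(F):=\frac1N\sum_k\epsilon_k\ip{a^k}{F(z^k)},\qquad Z_2(F):=\frac1N\sum_k\epsilon_k\dv F(z^k).
\]
Then
\[
\E\Phi(Z_1)\le\tO_N\Big(\frac{\Xi^2}{N\kappa^d}+\Xi R\sqrt{\frac{\kappa^3}N}\Big),\qquad
\E\Phi(Z_2)\le\tO_N\Big(\frac1{N\kappa^{d+2}}+R\sqrt{\frac\kappa N}\Big).
\]
\end{lemma}

\begin{proof}
When treating $Z_2$, put $a^k=1$ and $\Xi=2$. Let $r:=C\sqrt{\log N}\ge1$ and $\kappa':=\kappa/r$. Let $\mathcal K$ be the set of $k$ with $\norm{z^k}\le r$ and $\norm{a^k}\le\Xi r$. We split each functional into three parts and apply \eqref{eq:W}.

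\emph{Indices outside $\mathcal K$.}
By \eqref{eq:env}, these contribute at most $W(\norm F_\pi+R)$, where
\[
W:=\frac CN\sum_{k\notin\mathcal K}(1+\norm{z^k})\norm{a^k}.
\]
If the constant in $r$ is large enough, then $\E W^2\le\Xi^2N^{-4}$. Since $\kappa\ge1/N$, this is within the stated bounds. On $\mathcal K$ we write $F=\psi_{\kappa'}*F+(F-\psi_{\kappa'}*F)$.

\emph{The smooth part.}
Its contribution is $\int\ip FH\,\mathrm dz$, where
\[
H(z)=\frac1N\sum_{k\in\mathcal K}\epsilon_ka^k\psi_{\kappa'}(z^k-z)\ \text{ for }Z_1,\qquad
H(z)=\frac1N\sum_{k\in\mathcal K}\epsilon_k\nabla\psi_{\kappa'}(z^k-z)\ \text{ for }Z_2 .
\]
This is at most $W_1\norm F_\pi$ in absolute value, with $W_1^2:=\int\norm H^2/\pi$. If $\norm{z'}\le r$ and $\norm{z-z'}\le\kappa'$, then $|\log\pi(z')-\log\pi(z)|\le Cr\kappa'\le C$ by Proposition \ref{prop:reg}(a). The signs remove all cross terms, and each $z^k$ has density $\pi$. So for $Z_1$,
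\[
\E W_1^2\le\frac{\Xi^2r^2}N\int_{\norm{z'}\le r}\int\psi_{\kappa'}(z'-z)^2\,\frac{\pi(z')}{\pi(z)}\,\mathrm dz\,\mathrm dz'\le\tO_N\Big(\frac{\Xi^2}{N\kappa^d}\Big).
\]
For $Z_2$, the same computation with $\nabla\psi_{\kappa'}$ gives $\tO_N(1/(N\kappa^{d+2}))$.

\emph{The remainder.}
Since $\psi$ is even, mollification leaves affine maps unchanged. Consider a neuron with $v\ne0$. Write $a=\ip vz+b$, and let $V=\ip vY$ with $Y\sim\psi_{\kappa'}$. Then $V$ is symmetric and $|V|\le\kappa\norm v$. Hence
\[
\E\rho(a+V)-\rho(a)=\tfrac12\E(|V|-|a|)_+=\tfrac12\E\int_0^{|V|}\ind\{|a|<s\}\,\mathrm ds .
\]
As a function of $z$, this is a mixture of indicators of slabs of width at most $2\kappa$, with total mass at most $\kappa$. Likewise, $\ind\{a+V>0\}-\ind\{a>0\}$ is plus or minus the indicator of such a slab. The remainder therefore contributes at most $R\kappa W_2$ to $Z_1$ and at most $RW_2$ to $Z_2$, where
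\[
W_2:=\sup_S\Big\|\frac1N\sum_{k\in\mathcal K}\epsilon_ka^k\ind_S(z^k)\Big\|
\]
and $S$ ranges over slabs of width at most $2\kappa$.

By Sauer's lemma, slabs cut out at most $N^C$ subsets of $N$ points in $\R^d$. The maximal inequality for finitely many Rademacher sums, applied to each coordinate, gives
\[
\E W_2\le C\Xi r\sqrt{\frac{v_M\log N}N},\qquad v_M:=\E\sup_S\frac1N\sum_k\ind_S(z^k).
\]
Averaging over $j\le M$ shows that $v_M\le v_1$. For $M=1$ the points are independent, so Proposition \ref{prop:reg}(b), symmetrization and the same maximal inequality give $v_1\le C\kappa+C\sqrt{v_1\log n/n}$. Thus $v_1\le C\kappa\log n$, and $\E W_2\le\tO_N(\Xi\sqrt{\kappa/N})$.
\end{proof}

We now split $F\mapsto\ip F\xi_N$ into a part due to the data and a part due to the noise:
\[
Z_{\rm dat}(F):=\E[\ip F\xi_N\mid z_0^1,\dots,z_0^n],\qquad Z_{\rm noi}(F):=\ip F\xi_N-Z_{\rm dat}(F).
\]
Apply \eqref{eq:sym} conditionally on the clean data, and then Lemma \ref{lem:rad} with $a^k=\xi^k$ and $\Xi=C/\sigma$. This gives
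\begin{equation}\label{eq:noi}
\E\Phi(Z_{\rm noi})\le\tO_N\Big(\frac1{N\sigma^2\kappa^d}+\frac R\sigma\sqrt{\frac{\kappa^3}N}\Big).
\end{equation}

\begin{prop}\label{prop:dat}
For $\kappa\in[1/n,1]$,
\[
\E\Phi(Z_{\rm dat})\le\tO_n\Big(\min\Big\{\frac1{n\sigma^{d+2}}+\frac{R^2}n,\ \frac1{n\kappa^{d+2}}+R\sqrt{\frac\kappa n}\Big\}\Big).
\]
\end{prop}

\begin{proof}
For the first bound, write $Z_{\rm dat}(F)=\int\ip FH\,\mathrm dz$ with
\[
H(z):=\frac1n\sum_i\phi_\sigma(z-mz_0^i)\Big(g(z)+\frac{z-mz_0^i}{\sigma^2}\Big).
\]
For each $z$ the summands are independent, and they are centered by \eqref{eq:xi}. We have $\phi_\sigma(u)\le\sigma^{-d}$ and $\phi_\sigma(u)\norm u^2/\sigma^4\le C\sigma^{-(d+2)}$. Therefore
\[
\E\norm{H(z)}^2\le\frac{C(1+\norm z)^2\pi(z)}{n\sigma^{d+2}} .
\]
Let $r:=C\sqrt{\log n}$. The integral over $\norm z\le r$ is at most $W_1\norm F_\pi$, where $W_1^2:=\int_{\norm z\le r}\norm H^2/\pi$ has mean $\tO_n(1/(n\sigma^{d+2}))$. By \eqref{eq:env}, the rest is at most $W(\norm F_\pi+R)$, where $W:=C\int_{\norm z>r}(1+\norm z)\norm H$. Minkowski's inequality gives
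\[
(\E W^2)^{1/2}\le\frac C{\sqrt{n\sigma^{d+2}}}\int_{\norm z>r}(1+\norm z)^2\sqrt{\pi(z)}\,\mathrm dz\le\frac1{\sqrt{n\sigma^{d+2}}}\cdot\frac1{\sqrt n}.
\]
The last step uses the Cauchy--Schwarz inequality and $\int e^{\norm z^2/C}\pi\le2$. So $R\,\E W\le R^2/n+1/(n\sigma^{d+2})$, and \eqref{eq:W} proves the first bound.

For the second bound, note that $F$ is Lipschitz. Gaussian integration by parts gives $\E[\ip{F(z_t)}{w_1/\sigma}\mid z_0]=\E[\dv F(z_t)\mid z_0]$. Hence $Z_{\rm dat}$ is the conditional expectation, given the clean data, of
\[
F\mapsto\frac1n\sum_i\big(\ip Fg+\dv F\big)(z_t^{i1}).
\]
These $n$ summands are independent, and they are centered by \eqref{eq:xi}. Apply Jensen's inequality, then \eqref{eq:sym}, and then Lemma \ref{lem:rad} with $M=1$, $a^i=g(z_t^{i1})$ and $\Xi=C$.
\end{proof}

It remains to control the dependence of a network on the normal coordinates.

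\begin{prop}\label{prop:normal}
For $f\in\calS(2R)$, let $F$ consist of its first $d$ output coordinates, and let $\bar F(z):=\E F(z,\sigma w_2)$. Then $\bar F\in\calS_d(4R)$ and $\norm{\bar F}_\pi\le\norm f_p$. Moreover,
\[
|\ip{F-\bar F}\xi_N|\le W_1\norm f_p+W_2R,
\]
where $W_1$ and $W_2$ do not depend on $f$ and satisfy
\[
\E W_1^2\le\frac{CD}{N\sigma^2},\qquad \E W_2\le C\sqrt{\frac{D\log N}N}+\frac{C\sqrt D}{N\sigma}.
\]
\end{prop}

\begin{proof}
Write $F(z,y)=A_1z+A_2y+F_0(z,y)$ and $v=(v_1,v_2)$. Averaging over $w_2$ turns a neuron into a function of $z$ with $\Fone$ norm at most $\E(1+\sigma|\ip{v_2}{w_2}|)\le2$. Together with Jensen's inequality, this gives the first two claims.

We have $F-\bar F=\sigma A_2w_2+(F_0-\bar F_0)$. Given $z$, each neuron has variance at most $\sigma^2$, so $\norm{F_0-\bar F_0}_p\le2\sigma R$. Since $\norm{F-\bar F}_p\le\norm f_p$, it follows that $\norm{\sigma A_2}_{\mathrm F}\le\norm f_p+2\sigma R$. The linear part thus contributes at most $W_1(\norm f_p+2\sigma R)$, where
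\[
W_1:=\Big\|\frac1N\sum_k\xi^k(w_2^k)^\T\Big\|_{\mathrm F}.
\]
The $w_2^k$ are independent of each other and of all the $(z^k,\xi^k)$. Hence $\E W_1^2\le D\,\E\norm\xi^2/N\le CD/(N\sigma^2)$.

The nonlinear part contributes at most $2R\sum_{l\le d}\sup_{v,b}|X_{l,v,b}|$, where
\[
X_{l,v,b}:=\frac1N\sum_k\xi_l^k\Big(\rho(\ip v{x^k}+b)-\E[\rho(\ip v{x^k}+b)\mid z^k]\Big).
\]
Given all the $(z^k,\xi^k)$, this is a centered function of the Gaussian vector $(w_2^k)_k$, with Lipschitz constant at most $\sigma\norm\xi_N/\sqrt N$. Take a $1/N$-net of the parameters $(v,b)$ with log-cardinality at most $CD\log N$. By Gaussian concentration and \eqref{eq:xi}, the expected maximum of $|X_{l,v,b}|$ over the net is at most $C\sqrt{D\log N/N}$. Passing to the net changes $X_{l,v,b}$ by at most
\[
\frac1{N^2}\sum_k\norm{\xi^k}\big(2+\norm{x^k}+\E[\norm{x^k}\mid z^k]\big),
\]
which has mean at most $C\sqrt D/(N\sigma)$. Take $W_2:=2\sigma W_1+2\sum_l\sup_{v,b}|X_{l,v,b}|$.
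\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Let $f:=\hat s-\bar s\in\calS(2R)$ and $e:=\bar s-s^\star$. Define $F$ and $\bar F$ as in Proposition \ref{prop:normal}. By \eqref{eq:split},
\[
0\ge\hat\calL_t(\hat s)-\hat\calL_t(\bar s)=\norm f_N^2+2\ip fe_N+2\ip F\xi_N ,
\]
so $\norm f_N^2\le4\norm e_N^2+4|\ip F\xi_N|$. Decompose
\[
\ip F\xi_N=Z_{\rm dat}(\bar F)+Z_{\rm noi}(\bar F)+\ip{F-\bar F}\xi_N .
\]
For $\delta\in(0,1/4]$ we have $\pm\delta\bar F\in\calS_d(R)$. Hence $|Z(\bar F)|\le\delta\norm f_p^2+\Phi(Z)/\delta$ for each linear $Z$. On $\calG_t$, Propositions \ref{prop:iso} and \ref{prop:normal} now give
\[
\norm f_p^2\le C\delta\norm f_p^2+C\Big(\norm e_N^2+\eta R^2+\frac{\Phi(Z_{\rm dat})+\Phi(Z_{\rm noi})+W_1^2}\delta+W_2R\Big).
\]
Choose $\delta$ with $C\delta\le1/2$ and take expectations. We have $\E\norm e_N^2=\calR_t(\bar s)$ and $\calR_t(\hat s)\le2\norm f_p^2+2\calR_t(\bar s)$. The claim follows from \eqref{eq:noi}, Propositions \ref{prop:dat} and \ref{prop:normal}, and the inequality $R\sqrt D/(N\sigma)\le R^2/N+D/(N\sigma^2)$.
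\end{proof}

\section{Analysis of subspace structure}\label{app:subspace}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h=\kappa=h_t$ and $R=R(h)$, and take $\bar s$ from Proposition \ref{prop:approx}. Since $N\ge n^3D^2/\sigma^4$, we have $D\le\sqrt N$. So Proposition \ref{prop:oracle} applies once $n\ge C$.

First, $R^2/n\le\tO_n(1/(nh^{d+2}))$. If $h=\sigma$, use the first entry of the minimum in \eqref{eq:dataerr}. Otherwise $h=n^{-1/(d+4)}$, and we use the second entry. In that case $h^2=1/(nh^{d+2})$ and $R\sqrt{h/n}=\tO_n(h^2)$. In both cases, line \eqref{eq:dataerr} is $\tO_n(1/(nh^{d+2}))$.

Since $D/(N\sigma^2)\le1$, every term of \eqref{eq:noiseerr} is $\tO_N\big(h^{-(d+2)}\sqrt{D/(N\sigma^2)}\big)$. Also $n^2D/\sigma^2\le N^{2/3}$, so $\sqrt{D/(N\sigma^2)}\le N^{-1/6}/n$. The factor $N^{-1/6}$ absorbs all powers of $\log N$. Thus \eqref{eq:noiseerr} is at most $C/(nh^{d+2})$.
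\end{proof}

For the claim about finite width, sample $n$ neurons independently from the representation of $\bar g$. By \eqref{eq:L2}, some outcome is a network of norm at most $R$ whose squared $L_2(\pi)$ distance to $\bar g$ is at most $CR^2/n$. Use this network in the definition of $\bar s$. The proof above is unchanged, because Proposition \ref{prop:oracle} only needs $\hat\calL_t(\hat s)\le\hat\calL_t(\bar s)$.

\begin{proof}[Proof of Corollary \ref{cor:sampling}]
Condition on the training data. Let $V_\lambda:=\lambda x_0+B_\lambda$, where $x_0\sim p_0$ is a fresh sample and $B$ is an independent Brownian motion. The variable $V_\lambda$ is sufficient for $x_0$ given the path up to $\lambda$, so $V$ is Markov. Also $(\sigma_{t_k}^2/m_{t_k})V_{\lambda_k}\sim p_{t_k}$.

Let $e(\lambda):=\E\norm{x_0-\E[x_0\mid V_\lambda]}^2$. This function is nonincreasing, and the estimator $UU^\T V_\lambda/\lambda$ shows that $e(\lambda)\le d/\lambda$. The identity of \citet{guo2005} states that $I(x_0;V_\lambda)=\frac12\int_0^\lambda e$ whenever $\E\norm{x_0}^2<\infty$. Hence
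\[
I(x_0;V_{\lambda_{k+1}}\mid V_{\lambda_k})\ge\Delta_k\,e(\lambda_{k+1})/2 .
\]

Compare the chains $(V_{\lambda_k})$ and $(Y_k)$ by the chain rule for KL divergence. By convexity, the initial divergence is at most $\lambda_0\mu_0^2/2$. Given $(x_0,V_{\lambda_k})$, the next increment of $V$ is $\mathsf N(\Delta_kx_0,\Delta_kI_D)$. By Tweedie's formula and orthogonality, its expected divergence from the increment of the sampler started at $V_{\lambda_k}$ is
\[
\frac{\Delta_k}2\Big(e(\lambda_k)+\frac{\sigma_{t_k}^4}{m_{t_k}^2}\calR_{t_k}(\hat s_{t_k})\Big).
\]
Removing the conditioning on $x_0$ lowers this by exactly $I(x_0;V_{\lambda_{k+1}}\mid V_{\lambda_k})$. Write $\Delta_k=\gamma\lambda_k$. By data processing,
\begin{equation}\label{eq:kl}
\KL(p_\zeta\,\|\,\mathrm{Law}(y_J))\le\frac{\mu_0^2}{2n}+\frac\gamma2\sum_{k<J}\lambda_k\big(e(\lambda_k)-e(\lambda_{k+1})\big)+\frac\gamma2\sum_{k<J}\sigma_{t_k}^2\calR_{t_k}(\hat s_{t_k}).
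\end{equation}
Since $\lambda_J\le1/\zeta$, we have $\gamma\le2\log(n/\zeta)/J\le1$. Summation by parts bounds the middle term by $\gamma d(1+\gamma J)\le C/n$.

Let $\calG:=\bigcap_{k<J}\calG_{t_k}$. We have $N\ge n^3/(4\zeta^2)$, so $J\le8N$. Proposition \ref{prop:iso} then gives $\Pr(\calG^c)\le2n^{-3}+8N^{-2}$. Each interval $[\lambda,2\lambda)$ contains at most $2/\gamma$ of the $\lambda_k$, and $\sigma_{t_k}^2=1/(1+\lambda_k)$. By Theorem \ref{thm:main}, the expectation on $\calG$ of the last term of \eqref{eq:kl} is at most
\[
\tO_n\Big(\frac1n\sum_{j\ge0:\ 2^j/n\le\lambda_J}\frac{s_j^2}{(s_j\vee n^{-1/(d+4)})^{d+2}}\Big),\qquad s_j^2:=\frac1{1+2^j/n}.
\]
The terms with $2^j\le n$ sum to at most $C\log n$. The later terms increase geometrically while $s_j\ge n^{-1/(d+4)}$, and they decrease geometrically afterwards. Since $s_j\ge\sigma_\zeta$, they sum to at most $Ch_\zeta^{-d}$. Markov's inequality completes the proof.
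\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
In all four cases $h\in[h_t,1]$, $Nh^{d+1}\ge D$ and $D\le N^{1/3}$. Apply Proposition \ref{prop:oracle} with $\kappa=h$, $R=R(h)+2D/\sigma^2$, and $\bar s$ from Proposition \ref{prop:approx}. By \eqref{eq:L2} we always have $\calR_t(\hat s_t)\le2\calR_t(\bar s)+CR^2$. Since $\Pr(\calG_t^c)\le3n^{-3}$, the indicator of $\calG_t$ can be dropped.

Use the first entry of the minimum in \eqref{eq:dataerr} if $h=\sigma$, and the second otherwise. We have
\[
R(h)\sqrt{\frac hn}\le\tO_n\Big(h^2+\frac1{nh^{d+2}}\Big),\qquad
\frac{R(h)}\sigma\sqrt{\frac{h^3}N}=\tO_n\Big(\frac h{\sqrt{N\sigma^2h^d}}\Big).
\]
The last fraction is at most $h^2+1/(N\sigma^2h^d)$. When $h=\sigma$ it is also at most $\sqrt{D/(Nh^{d+1})}$. Collecting terms, and using $D/(Nh^{d+1})\le1$ and $D^3/(N\sigma^6)\le1$, we obtain
\[
\E\calR_t(\hat s_t)\le\tO_N\bigg(\frac1{nh^{d+2}}+\frac{D^2}{n\sigma^4}+\ind\{h>\sigma\}\Big(h^2+\frac D{\sigma^2\sqrt n}\Big)+\frac1{N\sigma^2h^d}+\sqrt{\frac D{Nh^{d+1}}}+\sqrt{\frac{D^3}{N\sigma^6}}\bigg).
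\]
The quantities $D^2/(n\sigma^4)$, $D/(\sigma^2\sqrt n)$ and $\sqrt{D^3/(N\sigma^6)}$ are each at most $\Gamma$. It remains to check the other terms.

In case (a), $1/(nh^{d+2})\le1/(n\sigma^2h^d)\le(n\sigma^2)^{-2/(d+2)}$ and $\sqrt{D/(nh^{d+1})}\le(D/n)^{2/(d+5)}$. If $h>\sigma$, then $h^2$ equals one of these two upper bounds.

In case (b), $1/(n\sigma^{d+2})\le(n\sigma^d)^{-1/2}$, because $n\sigma^{d+4}\ge1$.

In case (c), each remaining term is at most $n^{-2/(d+4)}$, by $h\ge n^{-1/(d+4)}$ and the lower bound on $M$.

In case (d), $N\ge n^3D^2/\sigma^4$, so each of the last three terms is at most the sum of the first two.
\end{proof}

\section{Lower bounds}

We use the classical bump construction, as do \citet{wibisono2024} and \citet{dou2024}. We perturb the stationary Gaussian law, so that Assumption \ref{as:lip} holds at all times.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
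Let $h:=h_t$ and let $\phi$ be the standard Gaussian density on $\R^d$. We will choose a large constant $B\ge1$ and then a small constant $c_0$, both depending only on $d$. Put
\[
b:=Bh,\qquad k:=\lceil8/h\rceil,\qquad a:=c_0(nh^d)^{-1/2}\le c_0h^2 .
\]
The cube $Q:=[0,kb]^d$ has side between $8$ and $9B$. Divide it into $k^d$ cubes of side $b$, with lower corners $\mathsf z_j$. Fix a nonzero smooth $\varphi$ with values in $[0,1]$ and support in $(0,1)^d$. For $\tau\in\{0,1\}^{k^d}$, define
\[
q_\tau(z):=a\sum_j\tau_j\Big[\varphi\Big(\frac{z-\mathsf z_j}b\Big)-\varphi\Big(\frac{-z-\mathsf z_j}b\Big)\Big],\qquad \pi_0^\tau:=(1+q_\tau)\phi .
\]

\emph{The assumptions hold.}
Since $q_\tau$ is odd and $|q_\tau|\le c_0$, the function $\pi_0^\tau$ is a density, and under it $\norm{z_0}$ has the same law as under $\phi$. So $\mu_0=\sqrt d$, and Gaussian concentration gives Assumption \ref{as:tail} with $\beta=1$. By reversibility of the forward process,
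\[
\pi_s^\tau=(1+P_sq_\tau)\phi,\qquad P_sq(z):=\E q(m_sz+\sigma_sw_1).
\]
The derivatives of $q_\tau$ of orders $0,1,2$ are bounded by $Cc_0$, and so are those of $P_sq_\tau$. For small $c_0$, therefore, $\pi_s^\tau\ge\phi/2$ and $\nabla\log\pi_s^\tau$ is $2$-Lipschitz for every $s\ge0$.

\emph{Separation.}
The Varshamov--Gilbert bound gives $0$ and at least $2^{k^d/8}\ge2$ further vectors $\tau$, any two of which differ in at least $k^d/8$ coordinates. For two of these vectors,
\[
\frac1{|Q|}\int_Q|q_\tau-q_{\tau'}|\ge c_1a,\qquad
\Big(\frac1{|Q|}\int_Q\norm{\nabla q_\tau-\nabla q_{\tau'}}^2\Big)^{1/2}\ge c_1a/b .
\]
Since $\sigma\le b/B$, we also have, for every $z$,
\[
|P_tq_\tau(z/m)-q_\tau(z)|\le\frac{C_1a}B,\qquad
\norm{\nabla\log\pi_t^\tau(z/m)+z/m-m\nabla q_\tau(z)}\le\frac{C_1a}b\Big(\frac1B+c_0\Big).
\]
The constants $c_1$ and $C_1$ depend only on $d$ and $\varphi$, and $m\ge1/e$. Choose $B$ large and $c_0$ small, so that these two errors are at most $c_1a/4$ and $mc_1a/(4b)$. The density $\phi$ is bounded below on $Q/m$. It follows that the laws $\pi_t^\tau$ are $ca$-separated in total variation, and that their scores are $ca/h$-separated in $L_2(\phi)$.

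By \eqref{eq:split}, the same separations hold for the ambient laws $p_t^\tau$ and for their scores in $L_2(\phi\otimes\mathsf N(0,\sigma^2I_{D-d}))$. The risk $\calR_t$ is at least half the squared distance in that space.

\emph{Testing.}
We have $\KL((\pi_0^\tau)^{\otimes n}\,\|\,\phi^{\otimes n})\le n\int q_\tau^2\phi\le na^2\le c_0^2k^d$. We use the following form of Fano's inequality \citep[Theorem 2.5]{tsybakov2009}. Suppose that $T+1\ge3$ hypotheses are pairwise $2s$-separated in a metric, and that each has KL divergence at most $\delta\log T$ from the first, with $\delta<1/8$. Then every estimator errs by at least $s$, under some hypothesis, with probability at least
\[
\frac{\sqrt T}{1+\sqrt T}\Big(1-2\delta-\sqrt{\frac{2\delta}{\log T}}\Big).
\]
For small $c_0$ this exceeds $1/2$. Since $(a/h)^2=c_0^2/(nh^{d+2})$, the bound for scores follows. Since $a^2=c_0^2/(nh^d)$, the bound for distributions follows from Pinsker's inequality.
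\end{proof}

\section{Analysis of smoother scores}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Write $h=h_t$. If $h=\sigma$, then also $\sigma\ge n^{-1/(d+4)}$, and Theorem \ref{thm:main} applies as stated.

Otherwise $h=n^{-1/(2\alpha+d+2)}$ and $R=h^{\alpha-1}R(h)\in[1,R(h)]$. In the proof of Proposition \ref{prop:approx}, replace $\psi$ by a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\alpha-1$. Then $\norm{g_h(z)-g(z)}\le Ch^\alpha$, and $\norm{\chi(\cdot/r)g_h}_{H^j}\le Cr^{1+d/2}h^{\alpha-j}$ for integers $\alpha\le j\le d+3$. Since $\alpha\le\lfloor(d+3)/2\rfloor$, interpolation applies as before. We obtain $\bar s\in\calS(R)$ with $\calR_t(\bar s)\le Ch^{2\alpha}+R^2/n$.

Apply Proposition \ref{prop:oracle} with $\kappa=h$. We have $h^{2\alpha}=1/(nh^{d+2})$ and $R\sqrt{h/n}=\tO_n(h^{2\alpha})$. Since $R\le R(h)$, the remaining terms are bounded as in the proof of Theorem \ref{thm:main}. The proof of Corollary \ref{cor:sampling} then applies with $n^{-1/(2\alpha+d+2)}$ in place of $n^{-1/(d+4)}$.

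In the proof of Theorem \ref{thm:lower}, the new value of $h_t$ gives $a\le c_0h_t^{\alpha+1}$. So the derivatives of $P_sq_\tau$ up to order $\alpha+1$ are bounded by $Cc_0$. The added assumption therefore holds with $L=2$ for small $c_0$, and the rest of that proof is unchanged.
\end{proof}

\end{document}
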